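# TransBalance: Optimal Time–Accuracy Tradeoffs for Transfer Learning from Diverse Sources under Covariate Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** When source tasks are diverse, their deviations from the target model cancel on average. Covariate shift makes this hard to exploit, since each deviation is seen through a different unknown covariance. We study how much of the cancellation can be recovered in $s$-sparse regression, and at what computational cost. With $K$ sources of size $n_S$ and deviations of $\ell_1$-size $h$, the bound for TransFusion (He et al., 2024a) contains the term $h\sqrt{\log p/n_S}$ even under exact cancellation. We give a polynomial-time estimator that lowers this term to $\min\{h\sqrt{\log p/n_S},\,sh^2\log p/n_S\}$. It charges the target sample only for the averaged deviation, and it drops the requirement $n_S\gtrsim K^2s\log p$. Given time $p^{O(q)}$, the factor $s$ becomes $s/q$. A low-degree lower bound matches this tradeoff for every $q$. For subpolynomial $K$, the planted clique hypothesis implies that our polynomial-time rate cannot be improved by a polynomial factor, although it can be polynomially worse than the minimax rate.

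---

A regression with many features and few observations can often be fitted more accurately with data from related studies. These studies differ from the target in their coefficients (*model shift*) and in the law of their features (*covariate shift*). The two shifts interact. A pooled fit weights each coefficient difference by the covariance of its study, so differences that sum to zero can still leave a bias.

He et al. (2024a) proposed TransFusion for this setting. Let $n_T$ be the target sample size and $N=Kn_S$. Let $h$ bound the average $\ell_1$-norm of the source–target contrasts, and let $\varepsilon_D\le h$ bound the $\ell_1$-norm of their average. For $n_S\gg s\log p$, their Theorem 1 bounds the squared error of a one-step estimator by

$$\frac{s\log p}{N}+\Big(1+Kh\sqrt{\tfrac{\log p}{n_S}}\Big)h\sqrt{\tfrac{\log p}{n_S}}+\varepsilon_D^2. \tag{1}$$

Under conditions that include $n_T\gtrsim s\log p$ and $n_S\gtrsim K^2s\log p$, their Theorem 2 and Corollary 1 give

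$$\frac{s\log p}{N}+h\sqrt{\tfrac{\log p}{n_T}}\wedge h^2. \tag{2}$$

Bound (2) makes no use of diversity. Bound (1) pays for learning every contrast, although only their average matters. This raises a first question:

*How accurately can diverse sources determine the target under covariate shift?*

Removing the bias of many coordinates at once turns out to involve a combinatorial search. So there is a second question:

*How much of that accuracy is available to an efficient algorithm?*

Our contributions are as follows.

- **A Faster Rate in Polynomial Time.** A single estimator, which is told neither $h$ nor $\varepsilon_D$, attains both (1) and (2) under weaker sample size conditions. It can improve on the better of the two by a polynomial factor (Theorems 1 and 2).

- **A Time–Accuracy Tradeoff.** For $1\le q\le s$ and in the regime of bounded error, time $p^{O(q)}\mathrm{poly}(N,n_T)$ suffices for the rate
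$$\frac{s\log p}{N}+\min\Big\{h\sqrt{\tfrac{\log p}{n_S}},\ \frac sq\cdot\frac{h^2\log p}{n_S}\Big\}+\varepsilon_D\sqrt{\tfrac{\log p}{n_T}}\wedge\varepsilon_D^2 .$$

- **Matching Computational Lower Bounds.** Polynomials of degree $cq\log p$ cannot detect a target signal of the size of the middle term, unless the target sample alone could estimate it (Theorem 3). For $q=1$ and subpolynomial $K$, we also derive the barrier from the standard planted clique hypothesis (Theorem 4).

**Related Works:** Three lines of work are closest to this paper.

**Transfer Learning** for sparse regression was developed by Bastani (2021), Li et al. (2022) and Tian and Feng (2023). Li et al. (2024) and He et al. (2024a,b) handle heterogeneous designs by fitting the contrasts jointly. He et al. (2024b) also reweight sources of unequal quality, which we do not pursue. Lim and Kolar (2026) treat multiple responses, and Chakraborty and Maity (2026) study adaptation in parametric models. Cai et al. (2022) and Maity et al. (2022) estimate a sparse center of heterogeneous regressions under other structural assumptions. We know of no earlier bound that improves the term $h\sqrt{\log p/n_S}$ in (1) by a polynomial factor under its assumptions when $h\ge1$.

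**Debiasing.** Our weights adapt those of Javanmard and Montanari (2014) and Athey et al. (2018), and their analysis uses duality in the spirit of Donoho (1994). Lee et al. (2017) threshold an average of debiased estimates. We choose the weights jointly over the sources and correct all $q$-sparse directions. Our lower bound builds on the hidden-correlation construction of Cai and Guo (2017).

**Computational Barriers.** Berthet and Rigollet (2013), Ma and Wu (2015) and Gao et al. (2017) reduce planted clique to sparse PCA, submatrix detection and sparse CCA. Kunisky et al. (2019) survey the low-degree method. Ding et al. (2024) obtain a tradeoff for sparse PCA by searching over sparse directions, an idea we borrow. Xie and Huang (2026) give low-degree barriers for testing a linear functional in a single regression with unknown covariance.

**Notation:** Throughout, $p\ge3$ and
$$L=\log(p\vee K),\qquad \lambda_N=\sqrt{L/N},\qquad \lambda_S=\sqrt{L/n_S},\qquad \lambda_T=\sqrt{L/n_T}.$$
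On $\mathbb R^n$ we write $\langle a,b\rangle_n=a^\top b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. We set $\|x\|_{(t)}=\max_{|J|\le t}\|x_J\|_2$, and $1_J$ is the indicator vector of $J$. Constants, including those hidden in $\lesssim$, depend only on $\kappa$, $\nu$ and the tuning constants introduced below.

Comparisons with (1) and (2) assume $n_T\le n_S$ and $\log K\lesssim\log p$. Our $N,h,\varepsilon_D$ then agree with those of He et al. (2024a) up to a factor of two.

## 1 Preliminaries

We observe independent samples
$$y^{(k)}=X^{(k)}\beta^{(k)}+\epsilon^{(k)},\qquad k=0,\dots,K,$$
with $\beta^{(k)}\in\mathbb R^p$. The target sample, $k=0$, has size $n_T$. Each source sample has size $n_S$.

**Model Shift.** Put $\delta^{(k)}=\beta^{(k)}-\beta^{(0)}$, $\bar\delta=K^{-1}\sum_{k=1}^K\delta^{(k)}$ and $w=\beta^{(0)}+\bar\delta$. For $1\le s\le p$ and $0\le\varepsilon_D\le h$, the parameter space is
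$$\Theta(s,h,\varepsilon_D)=\Big\{\|\beta^{(0)}\|_0\le s,\quad \frac1K\sum_{k=1}^K\|\delta^{(k)}\|_1\le h,\quad \|\bar\delta\|_1\le\varepsilon_D\Big\}.$$
The last constraint is the diversity measure of He et al. (2024a). It is vacuous when $\varepsilon_D=h$.

**Covariate Shift.** The design laws are unknown and may differ across tasks. Fix a constant $\kappa\ge8$.

**Assumption 1 (Sub-Gaussian designs).** The rows $x$ of $X^{(k)}$ are i.i.d. and centered. For all $v$, they satisfy $\|x^\top v\|_{\psi_2}\le\kappa\|v\|_2$ and $\mathbb E(x^\top v)^2\ge\|v\|_2^2/\kappa$.

**Assumption 2 (Gaussian errors).** The errors are independent centered Gaussians of variance at most $\kappa$, independent of the designs.

Let $\mathcal P(s,h,\varepsilon_D)$ be the set of models that satisfy both assumptions and have parameters in $\Theta(s,h,\varepsilon_D)$. For an integer $1\le q\le s$, define
$$\psi_q=\min\Big\{h\lambda_S+h^2\lambda_S^2,\ \frac sq h^2\lambda_S^2\Big\},\qquad \phi=\varepsilon_D\lambda_T\wedge\varepsilon_D^2,$$
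$$R_q=s\lambda_T^2\wedge\big(s\lambda_N^2+\psi_q+\phi\big).$$

## 2 Transfer Learning by Joint Balancing

The method, TransBalance, has three steps. The first and third follow TransFusion. The gain comes from the second.

### 2.1 Steps 1 and 2: Co-Training and Balancing

For $\theta=(\theta_0,\dots,\theta_K)\in\mathbb R^{(K+1)p}$, define
$$\mathbf X\theta=\big(X^{(k)}(\theta_0+\theta_k)\big)_{k=1}^K\in\mathbb R^N,\qquad \mathcal A\theta=\theta_0+\frac1K\sum_{k=1}^K\theta_k,$$
$$\mathcal R(\theta)=\lambda_N\|\theta_0\|_1+\frac{8\lambda_S}{K}\sum_{k=1}^K\|\theta_k\|_1 .$$
The dual norm of $\mathcal R$ is
$$\mathcal R^*(g)=\frac{\|g_0\|_\infty}{\lambda_N}\vee\max_{k\ge1}\frac{K\|g_k\|_\infty}{8\lambda_S}.$$
The stacked source responses satisfy $\mathbf y=\mathbf X\theta^*+\epsilon$, where $\theta^*=(\beta^{(0)},\delta^{(1)},\dots,\delta^{(K)})$ and $\mathcal A\theta^*=w$.

**Step 1.** Solve the TransFusion program on the sources only:
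$$\hat\theta\in\arg\min_\theta\ \tfrac12\|\mathbf y-\mathbf X\theta\|_N^2+c_0\mathcal R(\theta),\qquad \hat w=\mathcal A\hat\theta .$$

**Step 2.** Let $\mathcal U_q=\{u\in(2\sqrt q)^{-1}\mathbb Z^p:\|u\|_0\le q,\ \|u\|_2\le1\}$. For each $u\in\mathcal U_q$, compute weights from the designs alone:
$$\xi(u)\in\arg\min_{\xi\in\mathbb R^N}\ \|\xi\|_N+\mathcal R^*\big(\mathcal A^\top u-\mathbf X^\top\xi/N\big). \tag{3}$$
Use them to form a corrected estimate of $u^\top w$,
$$\hat\ell(u)=u^\top\hat w+\langle\xi(u),\mathbf y-\mathbf X\hat\theta\rangle_N .$$
Then fit one vector to all these estimates:
$$\tilde w\in\arg\min\Big\{\max_{u\in\mathcal U_q}|u^\top x-\hat\ell(u)|:\ \|x-\hat w\|_2\le\sqrt{q/s}\Big\}. \tag{4}$$
Let $\check w$ keep the $s$ entries of $\tilde w$ that are largest in magnitude, and set the others to zero.

All these programs are convex, and $|\mathcal U_q|\le p^q(4\sqrt q+1)^q=p^{O(q)}$. For $q=1$, the procedure runs in polynomial time.

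**Theorem 1.** *Let $c_0$ and $C_0$ be sufficiently large constants. Suppose $n_S\ge L$ and $N\ge C_0sL$. For every model in $\mathcal P(s,h,\varepsilon_D)$, with probability at least $1-Ce^{-2L}$,*
$$\|\check w-\beta^{(0)}\|_2^2\ \lesssim\ s\lambda_N^2+\psi_q+\|\bar\delta\|_{(2s)}^2\ \le\ s\lambda_N^2+\psi_q+\varepsilon_D^2 .$$

Already for $q=1$, this removes the factor $K$ from (1) and the condition $n_S\gg s\log p$. When $sh\lambda_S<1$, it also multiplies the term $h\lambda_S$ by $sh\lambda_S$.

**Remark 1 (Diversity in $\ell_2$).** Independent centered contrasts with $\ell_1$-norm at most $h$ satisfy $\mathbb E\|\bar\delta\|_2^2\le h^2/K$. Theorem 1 benefits from this even if their supports are disjoint, in which case nothing cancels in $\ell_1$.

### 2.2 Step 3: Local Debias

As in Bastani (2021) and Li et al. (2022), we finish with a Lasso correction on the target:
$$\hat\beta\in\arg\min_\beta\ \tfrac12\|y^{(0)}-X^{(0)}\beta\|_{n_T}^2+c_0\lambda_T\|\beta-\check w\|_1 . \tag{5}$$
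Let $\hat\beta_{\rm Lasso}$ solve (5) with $0$ in place of $\check w$. Let $\hat\beta_{\rm safe}$ be the projection of $\hat\beta$ onto the Euclidean ball with center $\hat\beta_{\rm Lasso}$ and radius $c_1\sqrt s\lambda_T$, where $c_1$ is a sufficiently large constant.

**Theorem 2.** *Under the conditions of Theorem 1, each of the following holds with probability at least $1-Ce^{-2L}$.*

*(a) If $n_T\ge L$, $h\lambda_S\le1$ and $\varepsilon_D\lambda_T\le1$, then*
$$\|\hat\beta-\beta^{(0)}\|_2^2\lesssim s\lambda_N^2+\psi_q+\phi .$$

*(b) If $n_T\ge C_0sL$, then for all $h$ and $\varepsilon_D$,*
$$\|\hat\beta_{\rm safe}-\beta^{(0)}\|_2^2\lesssim R_q .$$

Under the conditions of (2), we have $\psi_1+\phi\lesssim h\lambda_T\wedge h^2$. Thus part (a) with $q=1$ implies (2), without the condition $n_S\gtrsim K^2s\log p$. In part (a), $n_T$ enters only together with $\varepsilon_D$, in place of $h$. Part (b) also rules out negative transfer, up to a constant.

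**Remark 2 (Tuning).** The procedure uses the sparsity bound $s$ and the constant $\kappa$. It uses no information on $h$, $\varepsilon_D$ or the individual covariances.

### 2.3 Understanding the Tradeoff

Program (3) balances the features to accuracy $\lambda_S$ within each source, and to accuracy $\lambda_N$ over all sources. As a result, the contrasts bias $\hat\ell(u)$ by $O(h\lambda_S)$, whatever the sparsity of $u$. Correcting one coordinate at a time incurs this squared bias $s$ times. Correcting $q$ coordinates at a time incurs it $s/q$ times.

For an example within the assumptions of He et al. (2024a), take $K=2$, $n_S=n$, $n_T=n^{1/2}$, $s=n^{1/5}$, $h=n^{1/10}$, $\varepsilon_D=0$ and $p=n^4$.

| Method | Squared error bound, up to logarithms |
|---|---|
| Lasso on the target | $n^{-3/10}$ |
| TransFusion, better of (1) and (2) | $n^{-2/5}$ |
| TransBalance, $q=1$ | $n^{-3/5}$ |
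| TransBalance, $q=s$ | $n^{-4/5}$ |

The next section shows that the last exponent is optimal. Under the planted clique hypothesis, the third is optimal in polynomial time.

## 3 Computational Limits under Covariate Shift

The hard instances contain a weak correlation between the features that carry $\beta^{(0)}$ and those that carry $\delta^{(k)}$. This correlation changes sign across the sources together with $\delta^{(k)}$. The contrasts therefore cancel, while the biases they create add up.

**Theorem 3.** *Fix $\nu\in(0,1)$ and let $p$ be sufficiently large. Suppose that*
$$K\ge2,\qquad sL\le n_S,\qquad sL\le n_T\le N,\qquad s^2+K+Nh^2\le p^{1-\nu}.$$

*(a) For each $1\le q\le s$, there are a model $Q$ with $\beta^{(0)}=0$ and a mixture $P$ of models with $\|\beta^{(0)}\|_2^2\ge c(s\lambda_T^2\wedge\psi_q)$, all in $\mathcal P(s,h,0)$, such that*
$$|\mathbb E_Pf-\mathbb E_Qf|\le3p^{-\nu/4}\sqrt{\operatorname{Var}_Qf}$$
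*for every polynomial $f$ of the data of degree at most $\frac\nu2q\log p$.*

*(b) Every estimator $\hat\beta'$ satisfies*
$$\sup_{\mathcal P(s,h,\varepsilon_D)}\mathbb P\big(\|\hat\beta'-\beta^{(0)}\|_2^2\ge cR_s\big)\ge\tfrac13 .$$

By part (b), only the term $\psi_q$ in $R_q$ can be reduced by further computation. An estimator with error of smaller order than $s\lambda_T^2\wedge\psi_q$ would distinguish $P$ from $Q$. Part (a) shows that polynomials of degree $cq\log p$ do not separate these laws.

Such polynomials are the customary proxy for algorithms with running time $p^{\Theta(q)}$, but that correspondence is conjectural. For polynomial time we also give a reduction. As usual, algorithms may use real arithmetic and sample from explicit densities.

**Hypothesis PC.** Consider any sequence $(M,m)$ with $M\to\infty$ and $\limsup\log m/\log M<1/2$. The task is to distinguish the random graph $G(M,1/2)$ from the same graph with a uniformly planted $m$-clique. For every sequence of randomized polynomial-time tests, the sum of the two error probabilities has limit inferior at least $1/2$.

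**Theorem 4.** *Assume Hypothesis PC and fix $\nu,\eta\in(0,1)$. Consider a sequence of problems with $N\to\infty$ and*
$$K\ge2,\qquad N^\nu\le s\le n_T\le N,\qquad s\le h\sqrt N\le N,\qquad N^3\le p\le N^{O(1)}.$$
*Let $\Gamma=\min\{s/n_T,\ sh^2/N,\ h/\sqrt N\}$. No randomized polynomial-time estimator $\hat\beta'$ satisfies, for all large $N$,*
$$\sup_{\mathcal P(s,h,0)}\mathbb P\big(\|\hat\beta'-\beta^{(0)}\|_2^2>N^{-\eta}\Gamma\big)\le\tfrac14 .$$

If $K=N^{o(1)}$, then $\Gamma$ equals $s\lambda_T^2\wedge\psi_1$ up to a factor $N^{o(1)}$. Under the conditions of Theorems 2–4, $R_1$ is then the optimal polynomial-time rate, up to subpolynomial factors.

**Remark 3 (Range of parameters).** For $K=N^{o(1)}$, the restrictions on $s$ and $h$ in Theorem 4 lose nothing. If $s=N^{o(1)}$ or $h\sqrt N<s$, then $R_1\le N^{o(1)}R_s$ and there is no polynomial gap. If $h>\sqrt N$, the subclass with $h=\sqrt N$ already gives $\Gamma=s/n_T$.

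## 4 Conclusion

Joint balancing gives a polynomial-time estimator that improves both guarantees of TransFusion. Further accuracy can be bought with computation, and a low-degree bound matches the whole tradeoff.

Two limitations remain. The planted clique bound is tight only for subpolynomial $K$, so for larger $K$ the matching evidence is the low-degree bound. Our lower bounds also require polynomially large $p$, and faster rates may be possible when $p$ is close to $n_S$.

## A Proof of Theorems

The lemmas stated here are proved in Appendix B.

### A.1 Proof of Theorem 1

**Lemma 1 (Curvature and noise).** *There is a constant $C_1\ge1$ with the following properties. If $n_S\ge L$, then with probability at least $1-Ce^{-2L}$,*
$$\|\mathcal A\theta\|_2\le C_1\big(\|\mathbf X\theta\|_N+\mathcal R(\theta)\big)\ \text{ for all }\theta,\qquad \mathcal R^*(\mathbf X^\top\epsilon/N)\le C_1. \tag{6}$$
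*If $n_T\ge L$, then with the same probability,*
$$\|v\|_2\le C_1\big(\|X^{(0)}v\|_{n_T}+\lambda_T\|v\|_1\big)\ \text{ for all }v,\qquad \|X^{(0)\top}\epsilon^{(0)}/n_T\|_\infty\le C_1\lambda_T. \tag{7}$$

Take $c_0\ge2C_1$ and $C_0\ge(16C_1)^2$. Put $r^2=s\lambda_N^2+h\lambda_S$.

**Lemma 2 (Co-training).** *On the event (6), we have $\mathcal R(\hat\theta-\theta^*)\le C_2r^2$ and $\|\hat w-w\|_2\le C_2(r+r^2)$, for a constant $C_2\ge1$.*

**Lemma 3 (Balancing).** *On the event that the first part of (6) holds, the minimum in (3) is at most $2C_1$, simultaneously for all $\|u\|_2\le1$.*

**Lemma 4 (Thresholding).** *We can write $\check w-\beta^{(0)}=a+b$, where $a$ and $b$ are independent of the target sample and*
$$\|a\|_2\le2\|\tilde w-w\|_{(2s)},\qquad \|b\|_2\le2\|\bar\delta\|_{(2s)},\qquad \|b\|_1\le2\varepsilon_D .$$

We start from the identity
$$\hat\ell(u)-u^\top w=\langle\xi(u),\epsilon\rangle_N+\big(\mathcal A^\top u-\mathbf X^\top\xi(u)/N\big)^\top(\hat\theta-\theta^*).$$
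By Lemmas 2 and 3, the second term is at most $2C_1C_2r^2$ in absolute value. Given designs that satisfy the first part of (6), the first term is centered Gaussian with variance at most $4\kappa C_1^2/N$. Since $\log|\mathcal U_q|\lesssim qL$, a union bound gives, with probability at least $1-Ce^{-2L}$,
$$\max_{u\in\mathcal U_q}|\hat\ell(u)-u^\top w|\lesssim\sqrt q\,\lambda_N+r^2. \tag{8}$$

Rounding a $q$-sparse unit vector toward zero on the grid gives an element of $\mathcal U_q$. The rounding does not enlarge the support and moves the vector by at most $1/2$. Hence
$$\|x\|_{(q)}\le2\max_{u\in\mathcal U_q}|u^\top x|\quad\text{for all }x. \tag{9}$$

Let $e=\tilde w-w$ and $\varrho=\sqrt{q/s}\le1$. We claim that
$$\|e\|_{(2s)}\lesssim\sqrt s\,\lambda_N+\min\{r+r^2,\ r^2/\varrho\}. \tag{10}$$

*Case 1: $C_2(r+r^2)>\varrho$.* The constraint in (4) and Lemma 2 give $\|e\|_2\le2C_2(r+r^2)$. In this case $r\gtrsim\varrho$, so $r+r^2\lesssim r^2/\varrho$. This proves (10).

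*Case 2: $C_2(r+r^2)\le\varrho$.* Now $w$ is feasible in (4), so $\max_u|u^\top e|$ is at most twice the left side of (8). By (9),
$$\|e\|_{(2s)}\le\lceil2s/q\rceil^{1/2}\|e\|_{(q)}\lesssim\sqrt s\,\lambda_N+r^2/\varrho .$$
Here $r^2/\varrho\le r$, so (10) holds again.

If $h\lambda_S\le s\lambda_N^2$, then $r+r^2\lesssim\sqrt s\lambda_N$, because $s\lambda_N^2\le1$. Otherwise $r^2\le2h\lambda_S$, and the square of the minimum in (10) is $O(\psi_q)$. In both cases Lemma 4 yields
$$\|a\|_2^2\lesssim\tau^2:=s\lambda_N^2+\psi_q. \tag{11}$$
Together with the bound on $\|b\|_2$, this proves the theorem. ∎

### A.2 Proof of Theorem 2

**Part (a).** Condition on source data for which (11) holds, and write $X=X^{(0)}$. The vector $a$ is now fixed. Since $n_T\ge L$, Bernstein's inequality gives $\|Xa\|_{n_T}^2\lesssim\|a\|_2^2$ with probability at least $1-2e^{-2L}$. We work on this event and on (7).

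Put $g=\hat\beta-\beta^{(0)}-a$, so that $\hat\beta-\check w=g-b$. Comparing the objective (5) at $\hat\beta$ and at $\beta^{(0)}+a$ gives
$$\tfrac12\|X(a+g)\|_{n_T}^2\le\tfrac12\|Xa\|_{n_T}^2+\tfrac{c_0\lambda_T}2\|g\|_1+c_0\lambda_T\big(\|b\|_1-\|g-b\|_1\big).$$
Since $\|g-b\|_1\ge\|g\|_1-\|b\|_1$, it follows that
$$\|X(a+g)\|_{n_T}^2+c_0\lambda_T\|g\|_1\le\|Xa\|_{n_T}^2+4c_0\lambda_T\|b\|_1\lesssim E,$$
where $E=\tau^2+\varepsilon_D\lambda_T\le4$.

Thus $\|Xg\|_{n_T}\lesssim\sqrt E$ and $\lambda_T\|g\|_1\lesssim E$. Using (7), and separately $\|g\|_2\le\|g\|_1$, we obtain
$$\|g\|_2^2\lesssim E\wedge(E^2/\lambda_T^2).$$
This is $O(\tau^2)$ if $\varepsilon_D\lambda_T\le\tau^2$, and $O(\phi)$ otherwise. Adding $\|a\|_2^2$ proves (a).

**Part (b).** Apply the proof of Lemma 2 to the target alone, with no contrast blocks and with (7) in place of (6). It gives $\|\hat\beta_{\rm Lasso}-\beta^{(0)}\|_2\le c_1\sqrt s\lambda_T$ for a large enough $c_1$.

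The ball that defines $\hat\beta_{\rm safe}$ therefore contains $\beta^{(0)}$, and
$$\|\hat\beta_{\rm safe}-\beta^{(0)}\|_2\le\|\hat\beta-\beta^{(0)}\|_2\wedge2c_1\sqrt s\lambda_T .$$
If the conditions of (a) hold, this proves (b). If they fail, then $\psi_q+\phi\ge1\ge s\lambda_T^2$. In that case $R_q=s\lambda_T^2$, and (b) follows as well. ∎

### A.3 Proof of Theorem 3

Here $L=\log p$. Part (a) is trivial for $h=0$, so assume $h>0$.

**Parameters.** Set $c_*=\nu/24$, $h'=h\wedge\lambda_S^{-1}$ and $m=\lceil h'/\lambda_S\rceil$. Define
$$\rho_y^2=\frac{c_*h'^2}{m},\qquad \rho_x^2=\min\Big\{\frac14,\ c_*\frac sqm\lambda_S^2,\ \frac{c_*s\lambda_T^2}{\rho_y^2}\Big\},\qquad \gamma=\frac{\rho_x\rho_y}{1-\rho_x^2}.$$
Then $\rho_x^2,\rho_y^2,\gamma^2\le1/4$, and
$$\rho_y^2\le c_*m\lambda_S^2,\qquad \gamma^2\le2c_*s\lambda_T^2,\qquad s^2+Km^2\le2p^{1-\nu}. \tag{12}$$
We also have $h'^2/m\ge\frac12(h'^2\wedge h'\lambda_S)$, $s\lambda_S^2\le1$ and $s\lambda_T^2\le1$. Therefore
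$$\gamma^2\ge\rho_x^2\rho_y^2\gtrsim\min\Big\{h'\lambda_S,\ \frac sqh'^2\lambda_S^2,\ s\lambda_T^2\Big\}\gtrsim s\lambda_T^2\wedge\psi_q .$$

**Construction.** Split the features into blocks $A$ and $B$ of size $\lfloor p/2\rfloor$. A leftover feature is an independent standard normal. Partition the sources into groups of size two or three. Give the sources in a group the multipliers $\zeta_k$ equal to $(1,-1)$ or $(1,-\frac12,-\frac12)$.

Draw a uniform $s$-subset $S\subset A$. For each group $g$, independently draw a uniform $m$-subset $T_g\subset B$. Put $u=1_S/\sqrt s$ and $v_g=1_{T_g}/\sqrt m$.

For a source $k$ in group $g$, let $(y,x_A,x_B)$ be centered Gaussian. Its covariance is the identity, except that
$$\operatorname{Cov}(x_B,y)=\rho_yv_g,\qquad \operatorname{Cov}(x_B,x_A)=-\rho_xv_gu^\top .$$
The observed features are $(x_A,x_B/\zeta_k)$. Their covariance has eigenvalues in $[1/2,6]$. The normal equations give
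$$\beta^{(k)}=\Big(\gamma u,\ \frac{\zeta_k\rho_y}{1-\rho_x^2}v_g\Big),$$
with independent Gaussian noise of variance at most one.

The target has standard Gaussian features, coefficient $\beta^{(0)}=(\gamma u,0)$ and noise variance $1-\gamma^2$. Then $\bar\delta=0$ and $\|\delta^{(k)}\|_1\le\frac43\rho_y\sqrt m\le h$. So each of these models lies in $\mathcal P(s,h,0)$.

Let $P$ be their mixture over the subsets. Let $Q$ be the same construction with $\rho_x=\rho_y=\gamma=0$. The known scalings $\zeta_k$ do not affect polynomial degrees, so we undo them. Under $Q$, all entries of the data are then i.i.d. standard normal.

**Part (a).** Let $U,V$ be jointly Gaussian, each standard, with cross-covariance $ab^\top$, where $\|a\|_2\|b\|_2<1$. By Mehler's formula, their likelihood ratio against independence is
$$\sum_{j\ge0}(\|a\|_2\|b\|_2)^j\,H_j\Big(\frac{a^\top U}{\|a\|_2}\Big)H_j\Big(\frac{b^\top V}{\|b\|_2}\Big),$$
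where $H_j$ are the orthonormal Hermite polynomials. The $j$th term has Hermite degree $2j$. Its inner product with the $j$th term for another pair $(a',b')$ is $(a^\top a'\cdot b^\top b')^j$.

Take two independent draws of the subsets, with overlaps $I=|S\cap S'|$ and $J_g=|T_g\cap T_g'|$. For a target observation and for an observation in group $g$, the product $a^\top a'\cdot b^\top b'$ equals, respectively,
$$\omega_0=\gamma^2I/s,\qquad \omega_g=(\rho_y^2+\rho_x^2I/s)J_g/m .$$
Both lie in $[0,1/2]$.

Let $\Lambda_D$ be the projection of $dP/dQ$ onto the polynomials of degree at most $D$. The observations are independent given the subsets, so
$$\|\Lambda_D\|_{L^2(Q)}^2=\mathbb E\sum_{j\le D/2}[z^j]F(z),\qquad F(z)=(1-z\omega_0)^{-n_T}\prod_g(1-z\omega_g)^{-|g|n_S},$$
where $[z^j]$ extracts a Taylor coefficient. These coefficients are nonnegative. The sum is therefore at most $z^{-D/2}F(z)$ for every $z\in(0,1]$.

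Choose $z=1\wedge(q/I)$. For $D\le\nu qL/2$,
$$z^{-D/2}\le e^{DI/(2q)}\le e^{\nu LI/4}.$$
By (12) and the definition of $\rho_x$,
$$z\omega_0\le2c_*\lambda_T^2I,\qquad z\omega_g\le(\rho_y^2+\rho_x^2q/s)J_g/m\le2c_*\lambda_S^2J_g .$$
Since $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$ and $|g|\le3$, we get
$$F(z)\le\exp\Big(4c_*LI+12c_*L\sum_gJ_g\Big).$$

The overlaps are independent hypergeometric variables. Their exponential moments are bounded by those of the corresponding binomials (Hoeffding, 1963, Theorem 4). Hence, by (12),
$$\|\Lambda_D\|_{L^2(Q)}^2\le\mathbb E\,p^{\frac\nu2(I+\sum_gJ_g)}\le\exp\Big(p^{\nu/2}\,\frac{s^2+Km^2}{\lfloor p/2\rfloor}\Big)\le\exp(6p^{-\nu/2}). \tag{13}$$
For large $p$, this gives $\operatorname{Var}_Q\Lambda_D\le9p^{-\nu/2}$. Since $\mathbb E_Pf-\mathbb E_Qf=\operatorname{Cov}_Q(\Lambda_D,f)$, Cauchy–Schwarz proves (a).

**Part (b).** For $q=s$ we always have $z=1$, so (13) holds for every $D$. Thus $\chi^2(P,Q)\le9p^{-\nu/2}$. By Le Cam's two-point argument, any estimator errs by at least $\gamma/2$ with probability at least $1/3$ under some model. This gives the lower bound $c(s\lambda_T^2\wedge\psi_s)$.

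The other two terms follow the constructions of Li et al. (2022).

**Lemma 5.** *Let $p$ be large, $1\le t\le\sqrt p$ and $0<a\le\frac18\sqrt{\log p/n}$. Consider $n$ observations with standard Gaussian design and noise, and coefficient $a1_T$ with $|T|=t$. For every estimator there is a $T$ under which its squared error is at least $ta^2/4$ with probability at least $1/2$.*

First give all tasks the same coefficient. Lemma 5 with $t=s$ and $n=N+n_T\le2N$ gives the lower bound $cs\lambda_N^2$.

Next, if $\varepsilon_D>0$, set all source coefficients to zero, so that the sources carry no information. Apply Lemma 5 with
$$n=n_T,\qquad a=(\lambda_T\wedge\varepsilon_D)/8,\qquad t=s\wedge\lfloor\varepsilon_D/(8a)\rfloor .$$
Every contrast equals $-a1_T$ and has $\ell_1$-norm at most $\varepsilon_D\le h$. The resulting lower bound is $c(s\lambda_T^2\wedge\phi)$.

The largest of the three lower bounds is at least a constant multiple of $R_s$. ∎

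### A.4 Proof of Theorem 4

We use two sampling devices. The first is a version of the Gaussianization step of Ma and Wu (2015).

**Lemma 6.** *Let $\mu=(24\log M)^{-1/2}$ with $M$ large. There is a randomized map that sends a fair bit to $\mathcal N(0,1)$, and sends the bit $1$ to a law within total variation $2M^{-3}$ of $\mathcal N(\mu,1)$.*

**Lemma 7.** *Let $G=H+Z$, where $H$ is fixed and $Z$ has i.i.d. standard normal entries. Let $W$ be independent of $Z$, with $\|W\|_{\rm op}\le1$. From $W$ and $G$ one can sample $WH+Z'$ in polynomial time, where $Z'$ has i.i.d. standard normal entries and is independent of $W$.*

Suppose an estimator as in the theorem exists. Set
$$m=\lfloor h\sqrt N\rfloor,\qquad M=\lceil m^{2+\eta/2}\rceil,\qquad d=\Big\lfloor\frac{sM}{2m}\Big\rfloor .$$
For large $N$ we have $s\le m\le N$, $sm\le d\le M/2$ and $M\le p$. Both $N$ and $p$ are polynomial in $M$. We will use the estimator to recover a planted $m$-clique in a graph on $M$ vertices.

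**From the graph to a Gaussian matrix.** Call the first $d$ vertices rows and the others columns. Apply Lemma 6 independently to each row–column edge indicator.

The number of clique vertices among the rows is hypergeometric with mean $s/2+O(1)$. Write this number as $s_1+1$, and put $m_1=m-s_1-2$. With probability $1-o(1)$, we have $s/4\le s_1\le3s/5$, and hence $m/4\le m_1\le m$. Condition on a clique location with this property.

The algorithm tries every value of $s_1$ in this range, every row $i_0$ and every column $j_0$. We analyze the trial in which $s_1$ is correct and $i_0,j_0$ are the first clique row and the first clique column.

Let $A$ and $B$ be the remaining rows and columns. Let $S\subset A$ and $T\subset B$ be their clique vertices, so that $|S|=s_1$ and $|T|=m_1$. Up to total variation $o(1)$, we hold two independent arrays with standard Gaussian noise:
$$G_1=\mu\begin{pmatrix}1\\1_S\end{pmatrix}1_T^\top+Z_1,\qquad G_0=\mu1_S^\top+Z_0 .$$
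Here $G_1$ has rows $\{i_0\}\cup A$ and columns $B$. The row vector $G_0$ is column $j_0$ restricted to $A$.

Define
$$\vartheta=\frac{\mu}{8\sqrt N},\qquad \alpha=\min\Big\{1,\sqrt{\frac Nd},\frac{N}{m\sqrt{n_T}}\Big\},\qquad b=\frac{\vartheta^2\alpha m_1}{1+\vartheta^2m_1}.$$

**Source samples.** Draw $y\in\mathbb R^N$ and $X_A\in\mathbb R^{N\times(d-1)}$ with i.i.d. standard normal entries. Let $W=[\,y,\ -\alpha X_A]/(8\sqrt N)$. With probability $1-o(1)$, we have $\|y\|_2\le2\sqrt N$ and $\|X_A\|_{\rm op}\le2\sqrt N+\sqrt d$, so that $\|W\|_{\rm op}\le1$. A trial is abandoned whenever the norm condition of Lemma 7 fails.

Apply Lemma 7 to $W$ and $G_1$, and call the output $X_B$. Up to total variation $o(1)$, this gives $N$ i.i.d. observations with
$$x_B=\vartheta\,(y-\alpha1_S^\top x_A)\,1_T+z,$$
where $y,x_A,z$ are independent and standard normal. Gaussian conditioning yields
$$\mathbb E[y\mid x_A,x_B]=b\,1_S^\top x_A+\frac{\vartheta}{1+\vartheta^2m_1}1_T^\top x_B,$$
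with residual variance at most one.

The vector $(x_A,x_B)$ differs from $(x_A,z)$ by a linear function of $(y,x_A)$. That function has operator norm $\vartheta\sqrt{m_1(1+\alpha^2s_1)}\le1/4$, because $m\le N$ and $\alpha^2sm\le N$. So the feature covariance has eigenvalues in $[9/16,25/16]$.

Divide the observations equally among the $K$ sources. In source $k$, replace $x_B$ by $x_B/\zeta_k$, with the multipliers of Section A.3. The eigenvalues then lie in $[1/2,7]$. The coefficient on block $B$ is multiplied by $\zeta_k$ and has $\ell_1$-norm at most $\vartheta m\le h$.

**Target sample.** Draw $y_0\sim\mathcal N(0,I_{n_T})$ and let $W_0=(b/\mu)y_0$. Since $b\le\mu^2/(64\sqrt{n_T})$, we have $\|W_0\|_2\le1$ with probability $1-o(1)$. Lemma 7, applied to $W_0$ and $G_0$, produces rows $x_{A,i}=b\,y_{0,i}1_S+z_i$.

Use $(1+b^2s_1)y_{0,i}$ as the response. The regression coefficient is then exactly $b1_S$, and the noise variance is $1+b^2s_1$. Since $b^2s_1\le s/n_T\le1$, this variance and the design eigenvalues lie in $[1,2]$.

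In all tasks, fill the remaining feature coordinates with independent standard normals. The whole data set is within total variation $o(1)$ of a model in $\mathcal P(s,h,0)$ with $\beta^{(0)}=b1_S$.

**Recovering the clique.** The definitions of $\alpha$ and $d$ give
$$b^2s_1\gtrsim\mu^4\min\Big\{\frac{sm^2}{N^2},\ \frac{sm^2}{Nd},\ \frac s{n_T}\Big\}\gtrsim\mu^4N^{-\eta/2}\,\Gamma ,$$
where we used $sm^2/d\ge m^{1-\eta/2}$. Thus $N^{-\eta}\Gamma=o(b^2s_1)$.

Run the estimator and set $\hat S=\{j\in A:\hat\beta'_j>b/2\}$. With probability at least $3/4-o(1)$,
$$|\hat S\triangle S|\le4\|\hat\beta'-\beta^{(0)}\|_2^2/b^2\le s_1/10 .$$

Let $\hat C$ be the set of vertices with at least $0.8s_1$ neighbors in $\hat S$. Every clique vertex has at least $0.9s_1-1$ such neighbors. By Hoeffding's inequality, with probability at least $1-Me^{-s_1/50}$, every other vertex has at most $0.6s_1$ neighbors in $S$, and hence at most $0.7s_1$ in $\hat S$. So $\hat C$ is the planted clique with probability at least $3/4-o(1)$.

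The test rejects if some trial returns a clique of size $m$. Under $G(M,1/2)$, such a clique exists with probability $o(1)$. The two error probabilities therefore sum to at most $1/4+o(1)$. Since $\log m/\log M\to1/(2+\eta/2)<1/2$, this contradicts Hypothesis PC. ∎

## B Proof of Technical Lemmas

### B.1 Proof of Lemma 1

We use an $L^1$ form of the small-ball argument of Koltchinskii and Mendelson (2015). Hölder's inequality gives $\mathbb EY^2\le(\mathbb E|Y|)^{2/3}(\mathbb EY^4)^{1/3}$. With Assumption 1, this yields $\mathbb E|x^\top v|\ge c\|v\|_2$ in every task. Writing $\mathbf x_i$ for the rows of $\mathbf X$, we obtain
$$\frac1N\sum_i\mathbb E|\mathbf x_i^\top\theta|\ge\frac cK\sum_{k=1}^K\|\theta_0+\theta_k\|_2\ge c\|\mathcal A\theta\|_2 .$$

Let
$$Z=\sup_{\mathcal R(\theta)\le1}\Big|\frac1N\sum_i\big(|\mathbf x_i^\top\theta|-\mathbb E|\mathbf x_i^\top\theta|\big)\Big|,$$
and let $\sigma$ be a vector of independent random signs. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) each cost a factor of two in $L^t$-norm, for $t\ge1$. They give
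$$\|Z\|_{L^t}\le4\|\mathcal R^*(\mathbf X^\top\sigma/N)\|_{L^t}.$$

The variable on the right is the maximum of the $(K+1)p\le e^{3L}$ quantities
$$\frac{|\sum_k(X^{(k)\top}\sigma^{(k)})_j|}{N\lambda_N},\qquad \frac{|(X^{(k)\top}\sigma^{(k)})_j|}{8n_S\lambda_S}.$$
Each has $\psi_2$-norm at most $C/\sqrt L$. For $t=2L$, we get $\|Z\|_{L^t}\le Ce^{3L/t}\sqrt{t/L}\le C'$. By Markov's inequality, $Z\le eC'$ with probability at least $1-e^{-2L}$.

Since $N^{-1}\sum_i|\mathbf x_i^\top\theta|\le\|\mathbf X\theta\|_N$, homogeneity gives
$$c\|\mathcal A\theta\|_2\le\|\mathbf X\theta\|_N+Z\,\mathcal R(\theta).$$
This is the first part of (6).

For the second part, replace $\sigma$ by $\epsilon$. The summands are independent, centered and sub-exponential. As $n_S\ge L$, Bernstein's inequality bounds each of the quantities above by a constant with probability at least $1-2e^{-5L}$. A union bound completes (6).

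The same two arguments, with design $X^{(0)}$ and norm $\lambda_T\|\cdot\|_1$, give (7). ∎

### B.2 Proof of Lemma 2

Let $\Delta=\hat\theta-\theta^*$, and let $S$ be the support of $\beta^{(0)}$. The triangle inequality gives
$$\mathcal R(\theta^*)-\mathcal R(\hat\theta)\le2\lambda_N\|\Delta_{0,S}\|_1+16h\lambda_S-\mathcal R(\Delta).$$
Optimality of $\hat\theta$, the noise bound in (6) and $c_0\ge2C_1$ then imply
$$\|\mathbf X\Delta\|_N^2+c_0\mathcal R(\Delta)\le4c_0\lambda_N\|\Delta_{0,S}\|_1+32c_0h\lambda_S .$$

As in He et al. (2024a), write $\Delta_0=\mathcal A\Delta-K^{-1}\sum_{k\ge1}\Delta_k$. Since $\lambda_N\le\lambda_S$,
$$\lambda_N\|\Delta_{0,S}\|_1\le\sqrt s\lambda_N\|\mathcal A\Delta\|_2+\tfrac18\mathcal R(\Delta).$$
Insert the first part of (6) and use $C_1\sqrt s\lambda_N\le1/16$. This gives
$$\|\mathbf X\Delta\|_N^2+\tfrac{c_0}4\mathcal R(\Delta)\le4c_0C_1\sqrt s\lambda_N\|\mathbf X\Delta\|_N+32c_0h\lambda_S .$$
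Hence $\|\mathbf X\Delta\|_N^2+\mathcal R(\Delta)\lesssim r^2$. A second use of (6) gives $\|\mathcal A\Delta\|_2\lesssim r+r^2$. ∎

### B.3 Proof of Lemma 3

The set
$$\mathcal B=\{\mathbf X^\top\xi/N+g:\ \|\xi\|_N\le C_1,\ \mathcal R^*(g)\le C_1\}$$
is compact and convex. Its support function at $\theta$ is $C_1(\|\mathbf X\theta\|_N+\mathcal R(\theta))$. By (6), this is at least $u^\top\mathcal A\theta$ for every $\theta$ and every $\|u\|_2\le1$.

The separation theorem therefore gives $\mathcal A^\top u\in\mathcal B$. The corresponding $\xi$ has objective value at most $2C_1$ in (3). ∎

### B.4 Proof of Lemma 4

Enlarge the support of $\beta^{(0)}$ to a set $S$ of size $s$. Let $T$ be the set of retained coordinates, and fix a bijection $\pi:S\setminus T\to T\setminus S$. Put $z=\tilde w-\beta^{(0)}=e+\bar\delta$, where $e=\tilde w-w$.

The error $\check w-\beta^{(0)}$ equals $z$ on $T$ and vanishes outside $S\cup T$. For $j\in S\setminus T$, its magnitude is
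$$|\beta^{(0)}_j|\le|z_j|+|\tilde w_j|\le|z_j|+|\tilde w_{\pi(j)}|=|z_j|+|z_{\pi(j)}| .$$

For a vector $x$, define $x^\sharp_j=|x_j|$ on $T$, $x^\sharp_j=|x_j|+|x_{\pi(j)}|$ on $S\setminus T$, and $x^\sharp_j=0$ elsewhere. Then $\|x^\sharp\|_2\le2\|x\|_{(2s)}$ and $\|x^\sharp\|_1\le2\|x\|_1$.

We have shown that $|\check w_j-\beta^{(0)}_j|\le e^\sharp_j+\bar\delta^\sharp_j$. So each coordinate of the error splits as $a_j+b_j$ with $|a_j|\le e_j^\sharp$ and $|b_j|\le\bar\delta_j^\sharp$. The construction involves only the source data and the true parameters. ∎

### B.5 Proof of Lemma 5

Fix a $t$-subset. The fraction of $t$-subsets that share at least $t/2$ elements with it is at most $2^t(t/p)^{t/2}\le p^{-t/8}$. Greedy selection therefore gives at least $p^{t/8}$ subsets whose pairwise intersections are smaller than $t/2$.

The corresponding coefficients have squared distances in $[ta^2,2ta^2]$. Their pairwise Kullback–Leibler divergences are at most $nta^2\le t\log p/64$. By Fano's inequality, any test among them errs with probability at least
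$$1-\frac18-\frac{8\log2}{\log p}\ge\frac12 .$$
Decoding an estimator to the nearest of these coefficients proves the claim. ∎

### B.6 Proof of Lemma 6

Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $\mathcal N(\mu,1)$ conditioned on $(-\infty,1/(2\mu)]$. The discarded mass is at most
$$\exp\big\{-\tfrac12\big(\tfrac1{2\mu}-\mu\big)^2\big\}\le2M^{-3}.$$
Also $f_1/\varphi\le e^{1/2}/(1-2M^{-3})\le2$, so $f_0=2\varphi-f_1$ is a density. Send the bit $i$ to a draw from $f_i$. A fair bit then has density $(f_0+f_1)/2=\varphi$. ∎

### B.7 Proof of Lemma 7

Output $WG+(I-WW^\top)^{1/2}Z''$, where $Z''$ is a fresh standard Gaussian matrix. Given $W$, the output has mean $WH$. Its columns are independent and Gaussian, with covariance $WW^\top+(I-WW^\top)=I$. ∎
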